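# The Common-directions Method beyond Strong Convexity, and Its Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The common-directions method minimizes a function over the span of all past gradients. It is known to need $O(\sqrt\kappa\log(1/\epsilon))$ iterations on smooth and strongly convex problems with condition number $\kappa$. In this work, we allow strong convexity to fail completely in $s$ unknown directions, and smoothness in $r$ unknown directions. We show that the same method then needs $O(r+(s+1)\sqrt\kappa\log(1/\epsilon))$ iterations in any dimension, where $\kappa$ is measured on the remaining directions only. At high accuracy, this order is optimal among gradient-span methods. We also determine the exact worst-case linear rate of the method for every $\kappa$. It is given by a quartic equation, and it improves the known factor $1-\sqrt{1/\kappa}$ to $1-(1+o(1))\sqrt{2/\kappa}$.

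## 1. Introduction

We study the unconstrained problem

$$\min_{w\in\mathbb R^n}\ f(w) \tag{1}$$

for a convex and differentiable $f$. The common-directions method of Wang, Lee and Lin (2019) keeps an orthonormal basis $P$ of the gradients seen so far. It obtains the next iterate from an approximate solution of

$$\min_t\ f(w+Pt). \tag{2}$$

In empirical risk minimization (ERM) for linear models, (2) can be solved from cached products, so the number of outer iterations determines the number of data passes. For $\rho$-smooth and $\sigma$-strongly convex $f$, Wang et al. (2019, Theorem 5) prove the linear rate $1-\sqrt{\sigma/\rho}$.

One almost flat direction makes this guarantee arbitrarily weak, and so does one very stiff direction. The same is true of the optimal first-order rate $(1-\sqrt{\sigma/\rho})^2$ (Van Scoy et al., 2018; Taylor and Drori, 2023). On quadratics, the conjugate gradient method is much less sensitive to such directions (Axelsson and Lindskog, 1986). That analysis uses polynomials of a fixed Hessian and does not apply to (1).

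We prove that the common-directions method has the same robustness on general convex functions. Small curvatures in a few directions enter the bound only through their logarithms, and the convergence remains linear when they are zero. Each stiff direction adds at most four iterations to the bound. The method needs no information about these directions, and the analysis needs no second derivatives. The main idea is that slow progress forces the displacements of the iterates to span a large volume, which a few flat directions cannot supply.

We then find the exact linear rate of the method. In the strongly convex case, Drori and Taylor (2020) computed its worst-case performance numerically and noted that no analytical solution was known.

Section 2 states the main theorem and a matching lower bound, and Section 3 applies the theorem to ERM. The exact rate is given in Section 4. Earlier work is compared in Section 5, limitations are discussed in Section 6, and Section 7 concludes.

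## 2. Common-directions Method with Exceptional Directions

We begin with the class of problems.

**Assumption 1** *The function $f$ is differentiable, and the level set $\{w: f(w)\le f(w_0)\}$ has diameter $D<\infty$. For some $\rho\ge\sigma>0$ and integers $r,s\ge0$, the following hold.*

*(a) There is a subspace $W$ of codimension at most $r$ such that*

$$f(w+d)\le f(w)+\nabla f(w)^\top d+\tfrac\rho2\|d\|^2,\qquad\forall w\in\mathbb R^n,\ d\in W. \tag{3}$$

*(b) There is a symmetric matrix $B$ with eigenvalues $0\le\mu_1\le\dots\le\mu_n$, at most $s$ of which are smaller than $\sigma$, such that*

$$f(w+d)\ge f(w)+\nabla f(w)^\top d+\tfrac12d^\top Bd,\qquad\forall w,d\in\mathbb R^n. \tag{4}$$

The case $r=s=0$ is the assumption of Wang et al. (2019). In general, $f$ need not be strongly convex or have a Lipschitz gradient. We require no relation between $W$ and $B$, and no separability of $f$.

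Let $w^*$ be a minimizer. We write

$$\kappa\equiv\rho/\sigma,\qquad g_k\equiv\nabla f(w_k),\qquad \Delta_k\equiv f(w_k)-f(w^*),\qquad V_k\equiv\operatorname{span}\{g_0,\dots,g_{k-1}\}.$$

Algorithm 1 is the method with multiple inner iterations (Wang et al., 2019, Algorithm 4). We leave the inner solver free and stop it when the gradient of (2) is small.

> **Algorithm 1: Common-directions method**
>
> Given $w_0$ and a tolerance $\tau\ge0$, start with an empty $P$. For $k=0,1,\dots$:
>
> 1. Compute $g_k$. If $g_k=0$, stop and keep $w_k$ as all later iterates.
> 2. Let $p=g_k-PP^\top g_k$. If $p\neq0$, append $p/\|p\|$ to $P$.
> 3. Find $w_{k+1}\in w_k+\operatorname{range}(P)$ with $f(w_{k+1})\le f(w_k)$ and $\|P^\top\nabla f(w_{k+1})\|\le\tau$.

The following is our main result.

**Theorem 2** *Let Assumption 1 hold, let $0<\epsilon<\Delta_0$, and suppose that*

$$\tau\le\frac{\epsilon}{100D}\min\Big\{1,\frac{\epsilon}{\rho D^2}\Big\}. \tag{5}$$

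*Define $\Gamma\equiv\max\{2,\sigma D^2/\epsilon\}$ and $\Lambda\equiv\prod_i\max\{1,\sigma/\mu_i\}\in[1,\infty]$. Then Algorithm 1 has $\Delta_k\le\epsilon$ whenever*

$$k\ \ge\ 4r+12\sqrt\kappa\,\log_2\min\Big\{\kappa\,\Gamma^{4s+3},\ \frac{2\Lambda^3\Delta_0^2}{\epsilon^2}\Big\}. \tag{6}$$

The first term of the minimum gives linear convergence without strong convexity. The second gives, for $\epsilon\le\Delta_0/2$, the complexity

$$O\Big(r+\sqrt\kappa\,\Big(\log\frac{\Delta_0}{\epsilon}+\sum_{i:\,\mu_i<\sigma}\log\frac{\sigma}{\mu_i}\Big)\Big). \tag{7}$$

For example, let $r=0$, $s=1$ and $\kappa=O(1)$. The usual accelerated bound is $O(\sqrt{\rho/\mu_1}\log(\Delta_0/\epsilon))$, whereas (7) is $O(\log(\rho/\mu_1)+\log(\Delta_0/\epsilon))$.

The constants in (5) need not be known. If iteration $k$ uses the tolerance $2^{-k}$, the proof applies from the first iterate whose tolerance satisfies (5). This adds only a logarithmic number of iterations. Thus a single run obeys the bound for every admissible choice of $(r,s,\rho,\sigma)$.

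The roles of $r$ and $s$ in (6) differ, since $r$ is added to the iteration count while $s$ multiplies it. This difference is unavoidable.

**Theorem 3** *Let $\kappa\ge36$ and $\Gamma=\sigma D^2/\epsilon\ge((s+1)\kappa)^{40}$. There are a quadratic $f$ and a point $w_0$ satisfying Assumption 1 such that every method with $w_k\in w_0+V_k$ has $\Delta_k>\epsilon$ for all*

$$k<\max\Big\{r,\ \tfrac1{144}(s+1)\sqrt\kappa\log\Gamma\Big\}.$$

In this range, the optimal complexity of gradient-span methods is therefore $\Theta(r+(s+1)\sqrt\kappa\log\Gamma)$, and Algorithm 1 attains it. Appendices A and B prove the two theorems.

## 3. Application on Regularized Empirical Risk Minimization

Let $X$ have rows $x_1^\top,\dots,x_l^\top$, and let

$$f(w)=\tfrac12w^\top Rw+C\sum_{i=1}^l\xi(y_i;w^\top x_i),\qquad R\succeq0. \tag{8}$$

We assume that $f$ has bounded level sets. We also assume that the loss is $L$-smooth and $m$-strongly convex in its second argument, where $m=0$ is allowed. The choice $R=I$ covers L2-regularized logistic regression and squared-hinge classification.

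### 3.1 Cost per Iteration

Following Wang et al. (2019), we cache $XP$ and $Xw_k$, and likewise $RP$ and $Rw_k$. Step 3 then needs no access to $X$ or $R$. An outer iteration uses one product with each of $X$, $X^\top$ and $R$.

### 3.2 Number of Data Passes

Let $B=R+CmX^\top X$ and $H=R+CLX^\top X$. For $r+s<n$, take $\rho$ to be the $(r+1)$-th largest eigenvalue of $H$ and $\sigma$ the $(s+1)$-th smallest eigenvalue of $B$. If $\sigma>0$, Assumption 1 holds with $W$ orthogonal to the top $r$ eigenvectors of $H$.

Unknown flat directions arise, for instance, when $R$ is the Laplacian of a graph with a few weakly linked clusters. They also arise when $m>0$, the regularization is weak, and a few combinations of features are almost collinear. Theorem 2 is useful without a spectral gap as well.

**Corollary 4** *Let $\ell\equiv\log(\Delta_0/\epsilon)\ge1$, and let (5) hold. The number of iterations needed on (8) is*

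1. *$O\big(\ell+\sqrt{\|H\|/\mu}\;\ell^{1-a/2}\big)$ if $\mu_i\ge\mu i^a$ for all $i$, where $\mu>0$ and $0<a\le2$;*
2. *$O\big(\ell+S^{1/3}\ell^{2/3}\big)$ if $R=I$, where $S\equiv CL\|X\|_F^2$.*

**Proof** For the first claim, use (7) with $r=0$, $\sigma=\mu\ell^a$ and $\rho=\max\{\sigma,\|H\|\}$. Here $\log\Lambda\le a\sum_{i\le\ell}\log(\ell/i)\le a\ell$. For the second, take $B=I$, $\sigma=1$, $r=\lfloor S^{1/3}\ell^{2/3}\rfloor$ and $\rho=1+S/(r+1)$. ∎

## 4. Common-directions Method with Exact Subproblem Solutions

We now set $\tau=0$ and ask for the precise rate. For $\kappa>1$, consider

$$\kappa^2\theta^4+2\kappa(\theta^3-\theta-1)+1=0. \tag{9}$$

The left side is convex on $[0,1]$, negative at $0$, and positive at $1$. It therefore has a unique root $\theta\in(0,1)$, and this root is simple. Define

$$q=q(\kappa)\equiv1-\theta^2.$$

**Theorem 5** *Let $\tau=0$ and $\kappa>1$. For every $\rho$-smooth and $\sigma$-strongly convex $f$,*

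$$\Delta_k\le4q^{k-2}\Delta_0,\qquad\forall k\ge0.$$

*Conversely, for every $K$ there are such a function on $\mathbb R^{K+1}$ and a starting point for which $\Delta_k=q^k\Delta_0>0$ for all $k\le K$.*

The rate satisfies

$$(1-\kappa^{-1/2})^2<q<1-\kappa^{-1/2},\qquad 1-q\sim\sqrt{2/\kappa}\quad(\kappa\to\infty). \tag{10}$$

For $\kappa=100$, the three factors are $0.81$, about $0.837$, and $0.9$. The rate of Wang et al. (2019) is thus improved for every $\kappa>1$. The left inequality shows that greedy minimization over all past gradients is never minimax optimal in its linear rate.

Exceptional directions do not change the asymptotic rate.

**Theorem 6** *Let Assumption 1 hold with $\mu_1>0$ and $\kappa>1$, and let $\tau=0$. Define $E\equiv r+\sum_i\max\{0,\sigma/\mu_i-1\}$. For a constant $c$ depending only on $\kappa$,*

$$\Delta_k\le q^{\,k-c\sqrt{(1+E)k}}\,\Delta_0,\qquad\forall k\ge0.$$

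Appendix C proves both theorems and (10).

## 5. Related Works

### 5.1 Linear Conjugate Gradient Method

On quadratics, Algorithm 1 with $\tau=0$ is the conjugate gradient method. Axelsson and Lindskog (1986) bound the cost of isolated large and small eigenvalues in that case, and (7) has the form of their estimate. Beckermann and Kuijlaars (2001) derive superlinear convergence from the distribution of the eigenvalues. The first part of Corollary 4 is a non-quadratic statement of this kind.

### 5.2 First-order Methods and Momentum

For $r=s=0$, the rate $(1-\kappa^{-1/2})^2$ is attained by Van Scoy et al. (2018) and Taylor and Drori (2023), and it is optimal (Drori and Taylor, 2022). Park et al. (2023) obtain the leading constant $\sqrt2$ for a fixed-step method. These guarantees depend on the extreme curvatures. Theorem 2 improves on them when the extremes are confined to a few directions.

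Our proof of Theorem 5 starts from the inequality that underlies these works (Taylor et al., 2017). Its potential gives different weights to the explored and unexplored parts of the error.

### 5.3 Methods Utilizing Multiple Directions

Acceleration through the orthogonality produced by subspace search goes back to Nemirovsky and Yudin (1983); see also Narkiss and Zibulevsky (2005). Inequality (15) below is a version of that argument. Drori and Taylor (2020) call the exact method the greedy first-order method and describe its worst case by a semidefinite program. Lemma 9 is related to their projection argument.

Lee et al. (2022) give a limited-memory version of the method. Kuruzov et al. (2026) obtain the accelerated order with logarithmic memory and no problem constants, and they use self-similar trajectories for lower bounds. They also prove local quadratic convergence over blocks when the Hessian is Lipschitz and is a low-rank perturbation of a multiple of the identity. Their global bounds use the full condition number.

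### 5.4 Methods Exploiting Low-dimensional Structure

Liu et al. (2023) and Doikov et al. (2024) reduce the effect of large Hessian eigenvalues. The former obtain the cube-root dependence in Corollary 4 for quadratics, up to logarithms. Beyond quadratics, both works assume regularity of the Hessian.

Gladin et al. (2021) allow a low-dimensional block without strong convexity, but the block must be known. Kelner et al. (2022) treat several unknown curvature scales when $f$ is a sum of functions on orthogonal subspaces. We know of no earlier dimension-free linear rate under Assumption 1 with $\mu_1=0$.

Trace and determinant arguments are classical for quasi-Newton matrices (Byrd and Nocedal, 1989). Here we apply them to the gradients and displacements themselves.

## 6. Discussion

As in Wang et al. (2019), our bounds count outer iterations. The subproblems can be ill-conditioned, so we make no claim about training time, and we report no experiments. The variant with one Newton step per iteration is not covered.

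Theorem 2 also has a consequence when every gradient evaluation is counted. Suppose that $D$ is known, $\tau>0$, and $\nabla f$ is $L_0$-Lipschitz for some possibly very large $L_0$. On a convex body in dimension $d$, the best of $j$ center-of-gravity queries has error at most $(1-1/e)^{j/d}$ times the range of the function (Bubeck, 2015, Theorem 2.1).

Apply this method to (2) on the ball of radius $D$ around $w_k$. The range is at most $2L_0D^2$, the first query is $w_k$, and an error of $\tau^2/(2L_0)$ suffices for Step 3. Hence $K$ outer iterations cost $O(K^2\log(2+L_0D/\tau))$ evaluations. With equality in (5), this total is independent of $n$ and polylogarithmic in $1/\epsilon$.

## 7. Conclusions

The accelerated linear convergence of the common-directions method survives the loss of strong convexity and smoothness in finitely many unknown directions. At high accuracy, its dependence on the numbers of such directions is optimal among gradient-span methods. With exact subproblem solutions, its worst-case linear rate on smooth and strongly convex functions is $q(\kappa)$.

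## References

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.

B. Beckermann and A. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39, 2001.

S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 8, 2015.

R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, 1989.

N. Doikov, S. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184, 2020.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68, 2022.

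E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control*, 82, 2021.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In *COLT*, 2022.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

C.-P. Lee, P.-W. Wang, and C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. *Math. Program. Comput.*, 14, 2022.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

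G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2003.

C. Park, J. Park, and E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 88, 2023.

A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 199, 2023.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

B. Van Scoy, R. Freeman, and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2, 2018.

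P.-W. Wang, C.-P. Lee, and C.-J. Lin. The common-directions method for regularized empirical risk minimization. *J. Mach. Learn. Res.*, 20, 2019.

## Appendix A. Analysis of the Method with Exceptional Directions

Let $\Pi$ be the orthogonal projector onto $W$. We need two lemmas.

**Lemma 7** *Under Assumption 1, for all $u,v$,*

$$f(u)\ge f(v)+\nabla f(v)^\top(u-v)+\tfrac1{2\rho}\|\Pi(\nabla f(u)-\nabla f(v))\|^2.$$

**Proof** For $d\in W$, convexity and (3) give

$$f(v)+\nabla f(v)^\top(u+d-v)\le f(u+d)\le f(u)+\nabla f(u)^\top d+\tfrac\rho2\|d\|^2.$$

Take $d=-\Pi(\nabla f(u)-\nabla f(v))/\rho$. ∎

**Lemma 8** *Let $M\succ0$ have eigenvalues $m_1\le\dots\le m_n$. Let $d_1,\dots,d_J$ be linearly independent, and let $h_j$ be the distance from $d_j$ to $\operatorname{span}\{d_1,\dots,d_{j-1}\}$. Then*

$$\prod_{j=1}^J\frac{\sigma h_j^2}{d_j^\top Md_j}\le\prod_{i=1}^n\max\{1,\sigma/m_i\}.$$

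**Proof** Write $[d_1,\dots,d_J]=QU$, where $Q$ has orthonormal columns and $U$ is triangular with diagonal entries $h_j$. Hadamard's inequality and Cauchy interlacing give

$$\prod_jd_j^\top Md_j\ge\det(U^\top Q^\top MQU)\ge\prod_{j=1}^Jm_jh_j^2.$$

The claim follows. ∎

### Proof of Theorem 2

Suppose that $\Delta_K>\epsilon$. We show that $K$ is smaller than the right side of (6). All iterates lie in the initial level set. Let $\omega\equiv\tau D$.

For $k\le K$, write $g_k=\gamma_kp_k+a_k$, where $a_k\in V_k$, $\gamma_k\ge0$, and $p_k\perp V_k$ is a unit vector. Step 3 gives $\|a_k\|\le\tau$, and convexity gives $\|g_k\|\ge\Delta_k/D>\epsilon/D$. By (5),

$$\gamma_k\ge0.99\,\epsilon/D\ge99\tau,\qquad \omega\le\gamma_k^2/(98\rho),\qquad\omega\le\epsilon/100. \tag{11}$$

In particular, $p_0,\dots,p_K$ are well defined and orthonormal. For $i\le j\le K$, we have $w_i-w_j\in V_j$, so

$$|g_j^\top(w_i-w_j)|\le\omega. \tag{12}$$

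**Step 1: all but $4r$ iterations make sufficient progress.** Let $\pi_k\equiv\|(I-\Pi)p_k\|^2$. Orthonormality gives $\sum_k\pi_k\le r$. Call an index $k<K$ *good* if $\pi_k+\pi_{k+1}\le1/2$. At most $4r$ indices are not good.

For a good $k$, let $y=\gamma_kp_k-\gamma_{k+1}p_{k+1}$. By the Cauchy–Schwarz inequality,

$$\|(I-\Pi)y\|^2\le(\gamma_k^2+\gamma_{k+1}^2)(\pi_k+\pi_{k+1})\le\|y\|^2/2.$$

Hence $\|\Pi(g_k-g_{k+1})\|\ge\gamma_k/\sqrt2-2\tau\ge0.68\gamma_k$. Lemma 7, (11) and (12) now give

$$f(w_k)-f(w_{k+1})\ge\frac{(0.68\gamma_k)^2}{2\rho}-\omega\ge\frac{\gamma_k^2}{5\rho}\ge19\omega. \tag{13}$$

It follows that $\Delta_k^2\le(\gamma_k+\tau)^2D^2\le(100/99)^2\,5\rho\Delta_kD^2$, so

$$\Delta_k\le6\rho D^2\quad\text{for every good }k. \tag{14}$$

**Step 2: slow progress forces long displacements in new directions.** Let $N\equiv\lceil11\sqrt\kappa\rceil\le12\sqrt\kappa$. If there are fewer than $N$ good indices, we are done, because the logarithm in (6) is at least one.

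Otherwise, let $k_0$ be the first good index. Choose $k_0<k_1<\dots<k_{T+1}\le K$, with $T\ge0$ maximal, so that the set $J_t$ of good indices in $[k_t,k_{t+1})$ has exactly $N$ elements. Then $K<4r+(T+2)N$. Define

$$z_t\equiv w_{k_t},\qquad\delta_t\equiv f(z_t)-f(z_{t+1})>0.$$

Suppose that a point $u$ and a number $\delta\ge19\omega$ satisfy $f(z_{t+1})-f(u)\ge\delta$. For $k\in J_t$, convexity and $p_k\perp w_k-z_t$ give

$$\delta\le g_k^\top(w_k-u)\le\gamma_k|p_k^\top(u-z_t)|+\omega.$$

By (13), $\sum_{k\in J_t}\gamma_k^2\le5\rho\delta_t$. Summing over $J_t$ and applying the Cauchy–Schwarz inequality, we obtain

$$\sum_{k\in J_t}\big(p_k^\top(u-z_t)\big)^2\ge\frac{(18N\delta/19)^2}{5\rho\delta_t}\ge\frac{20\,\delta^2}{\sigma\delta_t}. \tag{15}$$

We use (15) twice. For $u=w^*$ and $\delta=\epsilon$, its left side is at most $D^2$. Thus

$$\delta_t\ge20\epsilon/\Gamma,\qquad0\le t\le T. \tag{16}$$

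For $t<T$, take $u=z_{t+2}$ and $\delta=\delta_{t+1}$, which (13) permits. The vectors $p_k$ with $k\in J_t$ are orthogonal to $V_{k_t}$. Therefore $d_t\equiv z_{t+2}-z_t$ satisfies

$$\sigma\operatorname{dist}(d_t,V_{k_t})^2\ge20\,\delta_{t+1}^2/\delta_t. \tag{17}$$

**Step 3: the volume bound.** Let $M\equiv B+(\sigma/\Gamma^2)I$. The right side of Lemma 8 is then at most

$$\bar\Lambda\equiv\min\{\Lambda,\Gamma^{2s}\}.$$

Call $t<T$ *slow* if $\delta_{t+1}\ge\delta_t/2$. Apply (4) at $z_{t+2}$, and use (12) and $\sigma D^2/\Gamma^2\le\epsilon/\Gamma$. For slow $t$, this gives

$$d_t^\top Md_t\le2(\delta_t+\delta_{t+1}+\omega)+\epsilon/\Gamma\le7\delta_{t+1},$$

where the last step uses (13) and (16). Together with (17),

$$\frac{\sigma\operatorname{dist}(d_t,V_{k_t})^2}{d_t^\top Md_t}\ge\frac{2\delta_{t+1}}{\delta_t}.$$

If $t'\le t-2$, then $d_{t'}\in V_{k_t}$. We can therefore apply Lemma 8 once to the slow even indices and once to the slow odd indices. Every other index has $2\delta_{t+1}/\delta_t<1$. Hence

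$$2^T\frac{\delta_T}{\delta_0}=\prod_{t<T}\frac{2\delta_{t+1}}{\delta_t}\le\prod_{t\text{ slow}}\frac{2\delta_{t+1}}{\delta_t}\le\bar\Lambda^2.$$

By (16),

$$2^{T+2}\le\frac{\bar\Lambda^2\,\Gamma\,\delta_0}{5\epsilon}. \tag{18}$$

**Step 4: the two bounds.** By (14), $\delta_0\le6\rho D^2\le6\kappa\Gamma\epsilon$. Since $\Gamma\ge2$, the right side of (18) is at most $\kappa\Gamma^{4s+3}$.

If $\Lambda<\infty$, then (4) at $w^*$ gives $D^2\le8\Delta_0/\mu_1$, so $\Gamma\le8\Lambda\Delta_0/\epsilon$. As $\delta_0\le\Delta_0$, the right side of (18) is also at most $2\Lambda^3\Delta_0^2/\epsilon^2$.

Substituting these bounds into $K<4r+(T+2)N$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

We modify the chain construction of Nesterov (2003) so that the coordinates of the solution fall and rise repeatedly. Let

$$a\equiv1-3/\sqrt\kappa\in[1/2,1),\qquad N\equiv\lfloor\sqrt\kappa\log\Gamma/72\rfloor,\qquad n\equiv(2s+1)N+1.$$

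Let $t_2,\dots,t_n$ consist of $2s+1$ constant runs of length $N$, with values $a,1/a,a,\dots,1/a,a$. Writing $w[i]$ for coordinates, define

$$(Aw)[1]=w[1],\qquad(Aw)[i]=w[i]-t_iw[i-1],\qquad f(w)=\tfrac{\rho}{18}\|Aw-e_1\|^2.$$

Start from $w_0=0$. Since $\|A\|\le3$, the Hessian $B=\frac\rho9A^\top A$ satisfies $B\preceq\rho I$.

We next verify Assumption 1(b). Suppose that $w$ vanishes at the last index of each of the $s$ runs with value $1/a$, and let $y=Aw$. Include the index $1$ in the first run.

- On a run $I$ with value $a$, we have $w[i]=y[i]+aw[i-1]$, and the entry preceding the run is zero or absent.
- On a run $I$ with value $1/a$, the last entry is zero, and the others satisfy $w[i]=a(w[i+1]-y[i+1])$.

In both cases, $\|w_I\|\le a\|w_I\|+\|y_I\|$. Thus $w^\top Bw\ge\frac\rho9(1-a)^2\|w\|^2=\sigma\|w\|^2$ on a subspace of codimension $s$. Hence $B$ has at most $s$ eigenvalues below $\sigma$.

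The minimizer has coordinates $w^*[i]=t_2\cdots t_i\in[a^N,1]$. The matrix $A^{-1}$ is lower triangular with entries $w^*[i]/w^*[j]$, so $\|A^{-1}\|\le na^{-N}$. The initial level set therefore has diameter $D_0\le2na^{-N}$.

Because $B$ is tridiagonal and $\nabla f(0)$ is a multiple of $e_1$, the iterate $w_k$ is supported on the first $k$ coordinates. For $k<n$, we have $\|w_k-w^*\|\ge a^N$, and so

$$\Delta_k\ge\frac{\rho\,a^{4N}}{18n^2}\ge\frac{\rho D_0^2\,a^{6N}}{72n^4}.$$

From $a\ge e^{-6/\sqrt\kappa}$ we get $a^{6N}\ge\Gamma^{-1/2}$. The assumptions give $n\le(s+1)\sqrt\kappa\log\Gamma$ and $\log\Gamma\ge143$. Hence $72n^4\le72\,\Gamma^{1/10}(\log\Gamma)^4<\Gamma^{1/2}$, and $\Delta_k>\rho D_0^2/\Gamma$.

Replace $f(w)$ by $b^2f(w/b)$ with $b=D/D_0$. The Hessian is unchanged, the diameter becomes $D$, and $\Delta_k>\epsilon$ for all $k<n$. Moreover, $n\ge(s+1)\sqrt\kappa\log\Gamma/144$.

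If $r$ is the larger term in the theorem, use instead $n=r$, $t_i=1$ and $W=\{0\}$. Rescale the diameter to $D$. Then multiply $f$ by a constant so large that its Hessian is at least $\sigma I$ and every point with $w[r]=0$ has gap above $\epsilon$. ∎

## Appendix C. Analysis of the Method with Exact Subproblem Solutions

The next lemma shows that any stretch of an exact run is itself a run on a marginal of $f$.

**Lemma 9** *Let Assumption 1 hold with $B\succ0$. Let $w_0,\dots,w_J$ be any points whose gradients $g_j$ are nonzero, pairwise orthogonal, and satisfy $g_j^\top(w_i-w_0)=0$ for $i\le j$. Let $Q$ have columns $g_j/\|g_j\|$, let $F$ be the positive part of $\sigma B^{-1}-I$, and define*

$$a\equiv\operatorname{tr}\big(Q^\top(I-\Pi)Q\big),\qquad b\equiv\operatorname{tr}(Q^\top FQ),\qquad\psi(y)\equiv\min\{f(w):Q^\top w=y\}.$$

*If $a<1$, then $\psi$ is $\rho/(1-a)$-smooth and $\sigma/(1+b)$-strongly convex, with $\min\psi=\min f$. Algorithm 1 with $\tau=0$, applied to $\psi$ from $Q^\top w_0$, generates the points $Q^\top w_j$, and $\psi(Q^\top w_j)=f(w_j)$.*

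**Proof** The map $\nabla f$ is a bijection, and its inverse is the gradient of the conjugate $f^*$. The Bregman divergence of $f^*$ between $g$ and $g'$ equals that of $f$ between their preimages, in the reverse order. By Lemma 7 and the conjugate form of (4), it lies between

$$\tfrac1{2\rho}\|\Pi(g-g')\|^2\quad\text{and}\quad\tfrac12(g-g')^\top B^{-1}(g-g').$$

We have $\psi^*(z)=f^*(Qz)$, $Q^\top\Pi Q\succeq(1-a)I$ and $Q^\top B^{-1}Q\preceq\frac{1+b}{\sigma}I$. Thus $\psi^*$ is $(1-a)/\rho$-strongly convex and $(1+b)/\sigma$-smooth. Conjugating gives the constants for $\psi$.

Since $g_j\in\operatorname{range}(Q)$, the point $w_j$ attains the minimum defining $\psi(Q^\top w_j)$, and $\nabla\psi(Q^\top w_j)=Q^\top g_j$. By hypothesis, $Q^\top(w_j-w_0)$ lies in the span of $Q^\top g_0,\dots,Q^\top g_{j-1}$, and $Q^\top g_j$ is orthogonal to that span. These are the optimality conditions of the exact subproblem. ∎

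### Proof of Theorem 5

After scaling and translation, assume $\sigma=1$, $\rho=\kappa$, $w^*=0$ and $f(w^*)=0$.

**Two identities.** Let $\lambda\equiv(1-\theta)/2$, so that $q=4\lambda(1-\lambda)$. Expanding shows that (9) is equivalent to

$$(\kappa-1+\kappa q)^2=4\kappa q(\kappa-\lambda).$$

With $\beta\equiv\sqrt{\kappa q/(\kappa-\lambda)}$, we therefore have, for all vectors $u,u'$ and scalars $b,c$,

$$(\lambda-1)\|u'\|^2+q\,u^\top u'-q\lambda\|u\|^2=-(1-\lambda)\|u'-2\lambda u\|^2, \tag{19}$$

$$\big((\kappa-1)c-\kappa b\big)(b-qc)+\lambda b^2-qc^2=-(\kappa-\lambda)(b-\beta c)^2. \tag{20}$$

By (9), $\kappa^2\theta^4=2\kappa(1+\theta-\theta^3)-1\in(\kappa,4\kappa)$. This gives $q<1-\kappa^{-1/2}$ and $0<\beta<1$. It also gives $\theta\to0$, and then $\theta^2\sim\sqrt{2/\kappa}$, as $\kappa\to\infty$. Setting $b=c=1$ in (20) yields

$$(\kappa-\lambda)(1-\beta)^2=1-\lambda. \tag{21}$$

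Thus $\sqrt{\kappa q}=\sqrt{\kappa-\lambda}-\sqrt{1-\lambda}>\sqrt\kappa-1$, which completes the proof of (10).

**Upper bound.** We may assume that $k\ge1$ and that no gradient up to iteration $k$ is zero. Define

$$x_j\equiv w_j-\frac{g_j}{\kappa},\qquad v_j\equiv g_j-w_j,\qquad f_j^+\equiv f(w_j)-\frac{\|g_j\|^2}{2\kappa},\qquad h_j\equiv\Big(1-\frac1\kappa\Big)f_j^+-\frac12\|x_j\|^2.$$

The function $f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with gradient $v_j$ at $w_j$. The inequality of Lemma 7 holds for it with $\Pi=I$ and constant $\kappa-1$. After multiplication by $1-1/\kappa$, it reads

$$h_i\ge h_j+v_j^\top(x_i-x_j).$$

This also holds when either point is the minimizer, where $h$, $x$ and $v$ vanish. Hence $0\le h_j\le v_j^\top x_j$. Add the inequalities $h_{j+1}\le v_{j+1}^\top x_{j+1}$ and $h_{j+1}-h_j\le v_{j+1}^\top(x_{j+1}-x_j)$ with weights $1-q$ and $q$ to get

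$$h_{j+1}-qh_j\le v_{j+1}^\top(x_{j+1}-qx_j). \tag{22}$$

Define

$$\Psi_j\equiv\lambda\|\operatorname{proj}_{V_{j+1}}x_j\|^2+\operatorname{dist}(x_j,V_{j+1})^2.$$

We have $w_{j+1}-x_j\in V_{j+1}$ and $g_{j+1}\perp V_{j+1}$. In the orthogonal decomposition $V_{j+1}\oplus\operatorname{span}\{g_{j+1}\}\oplus V_{j+2}^\perp$, we can therefore write

$$x_j=(u,c,z),\quad w_{j+1}=(u',c,z),\quad x_{j+1}=(u',b,z),\quad v_{j+1}=\big(-u',\,(\kappa-1)c-\kappa b,\,-z\big).$$

The terms in $z$ cancel in the following sum, and (19) and (20) give

$$v_{j+1}^\top(x_{j+1}-qx_j)+\Psi_{j+1}-q\Psi_j=-(1-\lambda)\|u'-2\lambda u\|^2-(\kappa-\lambda)(b-\beta c)^2. \tag{23}$$

By (22) and (23), $h_j+\Psi_j\le q^j(h_0+\Psi_0)$. Since $h_j\ge0$ and $\lambda\le1/2$,

$$2\lambda(1-1/\kappa)f_j^+\le h_j+\Psi_j\le2(1-1/\kappa)f_j^+.$$

Exact minimization gives $f(w_k)\le f(x_{k-1})\le f_{k-1}^+$. Using $q\le4\lambda$, we conclude that

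$$\Delta_k\le q^{k-1}\Delta_0/\lambda\le4q^{k-2}\Delta_0.$$

**Lower bound.** We construct points for which both squares in (23) vanish. Let $(e_i)$ be the standard basis of $\ell^2(\mathbb Z)$. For $j\in\mathbb Z$, define

$$x_j\equiv\sum_{i>j}q^{i/2}e_i+\beta\sum_{i\le j}q^{i/2}(2\lambda)^{j-i}e_i,\qquad g_j\equiv\kappa(1-\beta)q^{j/2}e_j,\qquad w_j\equiv x_j+g_j/\kappa.$$

The series converge because $4\lambda^2<q<1$. With $\eta\equiv(\kappa-1)(1-\beta)>0$, we have $v_j\equiv g_j-w_j=\eta q^{j/2}e_j-x_j$. Increasing $j$ by one shifts each of these vectors and multiplies it by $\sqrt q$. Thus

$$v_i^\top x_j=q^ja_{i-j},\qquad\text{where }a_j\equiv v_j^\top x_0.$$

We claim that $a_0>0$ and that $a_j\le a_0$ for all $j$. Let

$$\zeta\equiv\frac{2\lambda}{q}=\frac1{1+\theta},\qquad\alpha\equiv\frac q{1-q}+\frac\beta{1-\zeta},\qquad\chi\equiv\frac{\beta-\beta^2/2}{1-\zeta}>0.$$

Note that $1-4\lambda^2/q=2(1-\zeta)$. For $j\ge0$, summing over $i>j$, $0<i\le j$ and $i\le0$ gives

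$$x_j^\top x_0=q^j\Big(\frac q{1-q}+\frac{\beta(1-\zeta^j)}{1-\zeta}+\frac{\beta^2\zeta^j}{2(1-\zeta)}\Big)=q^j(\alpha-\chi\zeta^j).$$

Consequently,

$$a_j=q^j(\eta-\alpha+\chi\zeta^j)\quad(j\ge1),\qquad a_{-j}=(\eta\beta+\chi)\zeta^j-\alpha\quad(j\ge0). \tag{24}$$

Identity (23) is algebraic, so it holds here with $V_{j+1}$ replaced by the closed span of $\{e_i:i\le j\}$. Its right side is zero by construction, and $\Psi_1=q\Psi_0$. Hence $v_1^\top x_1=qv_1^\top x_0$, that is, $a_0=a_1$.

By (21), $\eta(1-\beta)=(1-\lambda)(2\beta-\beta^2)=(1+\theta)(\beta-\beta^2/2)$. Then (24) gives

$$(1/q-1)\,a_0=a_1/q-a_0=\eta(1-\beta)-\chi(1-\zeta)=\theta(\beta-\beta^2/2)>0.$$

Also by (24), $a_{-j}\le a_0$ and $a_j\le q^{j-1}a_1\le a_0$ for $j\ge1$. The claim follows.

Let $\mathcal C\equiv\operatorname{conv}\{0,v_0,\dots,v_K\}$. On the finite-dimensional span of $w_0,\dots,w_K,e_0,\dots,e_K$, define

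$$f(w)\equiv\frac12\|w\|^2+\max_{v\in\mathcal C}\Big\{v^\top w-\frac{\|v\|^2}{2(\kappa-1)}\Big\}.$$

The second term is convex, and its gradient is the projection of $(\kappa-1)w$ onto $\mathcal C$. Thus $f$ is $1$-strongly convex and $\kappa$-smooth, with minimum $f(0)=0$.

For $0\le j\le K$, we have $(\kappa-1)w_j-v_j=\kappa x_j$, and the claim gives $(v-v_j)^\top x_j\le0$ for all $v\in\mathcal C$. The projection is therefore $v_j$. It follows that $\nabla f(w_j)=g_j$ and, by self-similarity, $f(w_j)=q^jf(w_0)>0$.

Finally, the $g_j$ are pairwise orthogonal, and $e_j^\top w_i=q^{j/2}$ for all $i\le j$. Lemma 9 with $\Pi=B=I$ yields the required function on $\mathbb R^{K+1}$. ∎

### Proof of Theorem 6

We take $c\ge1$, so we may assume $k\ge1+E$ and $\Delta_k>0$. Let $N\equiv\lceil\sqrt{k/(1+E)}\rceil+3$. For $0\le t<\lfloor k/N\rfloor$, let $a_t,b_t$ be the quantities of Lemma 9 for the points $w_{tN},\dots,w_{tN+N-1}$, and let $E_t\equiv a_t+b_t$. All gradients are orthogonal, so

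$$\sum_tE_t\le\operatorname{tr}(I-\Pi)+\operatorname{tr}F\le E.$$

If $E_t\le1/2$, the constants in Lemma 9 have ratio $\kappa_t=\kappa(1+b_t)/(1-a_t)\in[\kappa,\kappa(1+2E_t)]$. Because the root of (9) is simple, $\log q(\cdot)$ is Lipschitz on $[\kappa,2\kappa]$. Hence $q(\kappa_t)\le q^{1-c_1E_t}$ for some $c_1\ge2$ depending only on $\kappa$. Lemma 9, Theorem 5 and monotonicity give

$$\Delta_{(t+1)N}\le4q^{(N-3)(1-c_1E_t)}\Delta_{tN}.$$

If $E_t>1/2$, this inequality holds by monotonicity alone. Multiplying over $t$,

$$\Delta_k\le4^{k/N}q^{\,k-N-3k/N-c_1NE}\Delta_0.$$

Both $k/N$ and $N(1+E)$ are $O(\sqrt{(1+E)k})$, which proves the theorem. ∎
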